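# Dimension-Free Rates and Lower Bounds for Group Effects in Non-Targeted Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-targeted trial, the treated population splits into unknown groups with finitely many effect levels. The pre-cluster and merge algorithm of Mavroudeas et al. recovers the groups and their effects at rate $n^{-1/2d}$, and it breaks down once the number of features $d$ reaches $\log n$. We show that their assumptions, with the constants held fixed, allow consistent inference exactly when $\log d=o(n)$. No sparsity is assumed. For $200\log n\le d\le e^{\sqrt n}$, the optimal misassignment rate is $(\log n)^{-\rho+o(1)}$, where $\rho$ is the codimension of the group boundaries. The optimal error for the effects is $\exp(-(\log n)^{\Theta(1)})$, which beats every power of $\log n$ but no power of $n$. A second form of the boundary assumption, equivalent to the first in any fixed dimension, allows a nearly polynomial rate for the effects.

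## 1 Introduction

When a treatment reaches both sick and healthy subjects, the average effect on the treated describes neither group. Mavroudeas, Magdon-Ismail, Bennett and Kuruzovich [1] model this as follows. A subject has features $x\in X=[0,1)^d$ and a hidden level $c=h(x)\in\{0,\dots,\ell-1\}$. For each of $n$ subjects we see $x$ and an unbiased estimate $z$ of the individual treatment effect, whose mean is $\mu_c$. The task is to recover $\ell$, the effects $\mu_c$ and the subpopulations $X_c=h^{-1}(c)$.

The only geometric restriction is their assumption **A6**: among the hypercubes of a regular net of side $\varepsilon$, those meeting more than one level have total volume at most $\alpha\varepsilon^\rho$. Their analysis of a final smoothing step also uses hypercubes centered on the subjects. We call this centered form **A6′**. Both are stated in Section 3.

The PCM algorithm of [1] finds $\ell$, and its errors for the effects and the subpopulations are $O(n^{-\rho/2d})$. The authors point out this curse of dimensionality and leave the rate unoptimized. If $d>\frac12\log_2 n$, their net has a single box and PCM returns the overall average.

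Is the curse a property of the problem or of the algorithm? The bound $\alpha\varepsilon^\rho$ does not involve $d$, so we can fix the constants in the assumptions and let $d$ be arbitrary.

**Our Contribution.** Define the effective sample size $N=n/\log(2d)$. Constants $C$ and $N_0$ may depend on the constants in the assumptions, but never on $n$ or $d$. The first theorem concerns the algorithm of Section 2, which has no hyperparameters.

**Theorem 1.1.** *Assume A1–A6 and $N\ge N_0$. With probability at least $1-e^{-\sqrt N}$:*

1. *$\hat\ell=\ell$.*
2. *$\max_c|\hat\mu_c-\mu_c|\le\exp(-(\log N)^{1/11})$. Under A6′, the bound improves to $N^{-1/(C_1\alpha^{1/\rho}\log\log N)}$, where $C_1$ does not depend on $\alpha$.*
3. *The fraction of misassigned subjects is at most $C\big((\log\log N)^2/\log N\big)^{\rho}$.*

The second theorem limits all algorithms.

**Theorem 1.2.** *Let the constants in A1–A6 satisfy $\alpha\ge5$, $\beta\le\frac14$, $\kappa\le\frac14$ and $\sigma\ge\frac12$. Let $n$ be large and $d\ge200\log n$. For every algorithm, each statement below holds on some trial with uniform features and binary outcomes that satisfies A1–A6.*

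1. *If $n\le\log d$, then $\hat\ell\ne\ell$ with probability at least $0.4$.*
2. *(a) With probability at least $0.4$, $\;|\hat\mu_0-\mu_0|\ge\exp\big(-C(\log n)^{1/3}\log\log n\big)$.*

   *(b) With probability at least $0.4$, $\;|\hat\mu_0-\mu_0|\ge n^{-9/\alpha^{1/\rho}}/C$.*
3. *The expected fraction of misassigned subjects is at least $(\log(N+2))^{-\rho}/C$.*

*The trials in (1), (2b) and (3) also satisfy A6′.*

Thus the three conclusions of the main theorem of [1] can be achieved, uniformly over trials, if and only if $\log d=o(n)$. The two parts (3) agree up to a power of $\log\log N$.

Now let $\log d\le\sqrt n$, so that $\log N\asymp\log n$. Under A6, the optimal error for the effects is a stretched exponential in $\log n$, with exponent between $1/11$ and $1/3$. We do not determine this exponent. Under A6′, the two exponents of $n$ agree up to a factor $O(\log\log n)$, and $\alpha^{1/\rho}$ plays the role that $d$ plays for PCM. So the two forms of the boundary assumption give different rates in high dimension.

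For fixed $d$, box-counting classes are well studied, with rates of order $n^{-1/d}$ up to logarithms [2, 3]. Those rates are better than Theorem 1.1(3) for small $d$, and are vacuous when $d\gtrsim\log n$.

Our starting point is the theory of juntas. Friedgut [4] showed that Boolean functions of small total influence nearly depend on few variables. Austin [5] proved an analogue for functions that are Lipschitz in the sup norm, and Benjamini et al. [6] proved one for grid sets of small edge boundary; see also [7]. The closest statistical work is by Biau [8], who estimates monotone functions of bounded influence on $\{0,1\}^d$ at rate $(\log n)^{-1/2}$.

Used directly, such approximations give at best logarithmic accuracy for the effects. We need sets that are almost perfectly pure, and we obtain them from a theorem of Kelman et al. [9] and from an independence property of nets with prime side counts. Also, A6 constrains only aligned nets, and the usual passage to a neighborhood of the boundary loses a factor exponential in $d$. Part (2a) shows that some loss is unavoidable.

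## 2 Algorithm: Fit and Purify

The inputs are $(x_i,z_i)_{i=1}^n$. Write $\mathbb P_n$ for the average over subjects.

> 1. **[Dictionary]** Build a finite family $\mathcal H$ of subsets of $X$, using only $n$ and $d$.
> 2. **[Fit]** Sets $H_1,\dots,H_{k-1}\in\mathcal H$ define $k$ cells: the sets $H_j\setminus(H_1\cup\dots\cup H_{j-1})$, and the remainder. Minimize $\mathbb P_n(z-f)^2+k/\log\log N$ over $k\le\log N$, these partitions, and functions $f$ equal to a constant in $[-1,1]$ on each cell.
> 3. **[Assign]** Let $\hat\ell$ be the chosen $k$. Name the cells $\hat X_0,\dots,\hat X_{\hat\ell-1}$ in increasing order of their constants. Assign each subject to its cell.
> 4. **[Purify]** For each $c$, consider all $\theta\in[-1,1]$ and all $H\in\mathcal H$ with $\mathbb P_n(H\cap\hat X_c)\ge\frac34\mathbb P_n(\hat X_c)$. Minimize
> $$s(H,\theta)=\max_{H'\in\mathcal H}\big|\mathbb P_n[(z-\theta)1_{H\cap H'}]\big|,$$
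> and output the minimizing $\theta$ as $\hat\mu_c$.

**Step 1.** Lemmas 3.3 and 3.5 construct families $\mathcal A(L,K,\delta)$ and $\mathcal B(p)$. Let $L,K,1/\delta,p$ range over the integers in $[2,N]$, and keep the families with at most $(2d)^{N^{1/4}}$ members. The dictionary is their union, together with $X$. For large $N$, we have $\log|\mathcal H|\le n/\sqrt N$.

**Steps 2 and 3.** Penalized least squares finds the number of levels and approximate subpopulations.

**Step 4.** An average over $\hat X_c$ could inherit a bias from the misassigned subjects. Instead, we look for a large set on which no dictionary set detects any heterogeneity. This test is borrowed from multicalibration [11].

The algorithm is an exhaustive search. Our results concern sample size, not run time.

## 3 Dimension-Free Consistency: Proof of Theorem 1.1

We follow the numbering of [1]. Hypercubes are half-open, and $|E|$ is the volume of a set $E$.

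- **A1.** Subjects are i.i.d., and the features have a density bounded by $\Delta$.
- **A2.** The effects are scaled so that $-1\le\mu_0<\dots<\mu_{\ell-1}\le1$, and their gaps are at least $\kappa$.
- **A3.** $\mathbb P[x\in X_c]\ge\beta$ for every $c$.
- **A4, A5.** Given $x$, the noise $\xi=z-\mu_{h(x)}$ is centered and $\sigma^2$-sub-Gaussian.
- **A6.** For every integer $m\ge1$, divide $X$ into $m^d$ hypercubes of side $1/m$, called $m$-cubes. The impure ones, which meet more than one level, have total volume at most $\alpha m^{-\rho}$. Here $\alpha\ge1$ and $0<\rho\le1$.
- **A6′.** For every $\varepsilon>0$, the points at sup-norm distance less than $\varepsilon$ from another level have volume at most $\alpha\varepsilon^\rho$.

**Discussion of Assumptions.** A6′ implies A6 with the same constants. The converse holds after multiplying $\alpha$ by a factor exponential in $d$.

Fixing $\alpha$ is a real restriction, but $h$ may still depend on every feature. For example, take a decision tree of expected depth $k$ that tests no feature twice on a path. It satisfies A6′ with $\rho=1$ and $\alpha=2k$. A thresholded linear score with weights $a$ satisfies it with $\rho=1$ and $\alpha=2\|a\|_1/\|a\|_\infty$.

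### 3.1 Small Families for Lipschitz Functions

As in [6], we regard a uniform point of $X$ as a collection of independent binary digits. Let $\tau_{j,r}$ flip the $r$th digit of the coordinate $x^{(j)}$, and define the total influence
$$I(u)=\sum_{j,r}\|u-u\circ\tau_{j,r}\|_1,\qquad I(E)=I(1_E).$$
For a finite set $S$ of digits, let $\hat u(S)$ be the Fourier–Walsh coefficient. Then $I(E)=4\sum_S|S|\,\widehat{1_E}(S)^2$. If $u_{a,b}$ is $u$ clipped to $[a,b]$, then
$$\int_a^b I(\{u>t\})\,dt=I(u_{a,b})\le I(u).\tag{1}$$

"Lipschitz" always refers to the sup norm. An $L$-Lipschitz $u$ has $\sum_j|\partial_ju|\le L$ almost everywhere, and its gradient vanishes almost everywhere on any set where it is constant.

We use the following result of Kelman, Kindler, Lifshitz, Minzer and Safra.

**Fact** ([9, Theorem 1.2]). *For every $\eta>0$ there is $C$ such that the following holds. Let $f$ be a non-constant $\{0,1\}$-valued function of finitely many bits, and let $\tilde I=I(f)/\operatorname{var}f$. The coefficients with $|\hat f(S)|\le2^{-C\tilde I\log(1+\tilde I)}$ have squares summing to at most $\eta\operatorname{var}f$.*

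**Lemma 3.1.** *Let $\bar t=\min(t,1-t)$ and $\omega(t)=\min\{2,\;2\bar t\log_2(4/\bar t)\}$. For Lipschitz $u$,*
$$I(u)\le\int\sum_j\omega(x^{(j)})\,|\partial_ju(x)|\,dx.$$

*Proof.* Flipping digit $r$ exchanges pairs $s,\ s+2^{-r}$ in $[0,1)$. Bound the change in $u$ by the integral of $|\partial_ju|$ between them. The left endpoints $s$ whose pair straddles a given $t$ have measure at most $\min(2^{-r},\bar t)$. Finally, $2\sum_{r\ge1}\min(2^{-r},\bar t)\le\omega(t)$. ∎

The next lemma detects a set on which a function is large, however small that set is.

**Lemma 3.2.** *Let $|v|\le1$, and suppose $v\ge\frac18$ on a set $E$ with $|E|>0$ and $I(E)\le\lambda|E|$, where $\lambda\ge2$. Then $|\hat v(S)|\ge\lambda^{-C\lambda}$ for some $S$ with $|S|\le C\lambda$. Here $C$ is absolute.*

*Proof.* First we reduce to finitely many digits. Let $u_r$ be the conditional expectation of $1_E$ given the first $r$ digits of each coordinate. Since $I(u_r)\le I(E)$, (1) gives $t\in[\frac14,\frac34]$ with $I(\{u_r>t\})\le2I(E)$. This set differs from $E$ by volume at most $4\|u_r-1_E\|_1$, which tends to $0$. So we may assume that $E$ depends on finitely many digits, with $I(E)\le3\lambda|E|$ and $\int_Ev\ge|E|/9$.

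If $|E|\ge0.95$, then $\hat v(\emptyset)\ge1/20$ and we are done. Otherwise $f=1_E$ has $\tilde I\le60\lambda$.

Let $P$ keep the terms of the Fourier expansion of $f$ with $|S|\le C\lambda$ and $|\hat f(S)|>\lambda^{-C\lambda}$. The Fact controls the small coefficients, and Markov's inequality controls the high degrees. So, for a large absolute $C$, we have $\|P-f\|_2\le\sqrt{|E|}/36$. Also $\|P\|_2\le\sqrt{|E|}$. Therefore
$$\|P^2-f\|_1\le\|P-f\|_2\,\|P+f\|_2\le|E|/18,\qquad\text{and so}\qquad\int vP^2\ge|E|/18.$$
By Parseval, $P$ has at most $\lambda^{2C\lambda}$ terms. Expanding $P^2$ and applying Cauchy–Schwarz,
$$\int vP^2\le\Big(\sum_S|\hat P(S)|\Big)^2\max_{|S|\le2C\lambda}|\hat v(S)|\le\lambda^{2C\lambda}|E|\max_{|S|\le2C\lambda}|\hat v(S)|.$$
Compare the two bounds and enlarge $C$. ∎

**Lemma 3.3.** *Let $L\ge1$, $K>0$, $0<\delta\le\frac12$, and*
$$\lambda=2+\min\{16K/\delta,\;32L\lceil\log_2(1/\delta)\rceil\}.$$
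*There is a family $\mathcal A=\mathcal A(L,K,\delta)$ with $\log|\mathcal A|\le\lambda^{C\lambda}\log(2L)\log(2d)$, for an absolute $C$, that has the following property. For every $L$-Lipschitz $g:X\to[0,1]$ with $I(g)\le K$, some $H\in\mathcal A$ satisfies*
$$|\{g=1\}\setminus H|+|\{g=0\}\cap H|\le2\delta.$$

*Proof.* Take two such functions $g,g'$. Put $v=g-g'$ and $\phi(t)=|\{v>t\}|$, and suppose $\phi(\frac14)>\delta$. We find $t\in[\frac18,\frac14]$ with $I(\{v>t\})\le\lambda\phi(t)$, treating the two terms of the minimum in turn.

By (1), some $t$ in this range has $I(\{v>t\})\le16K\le(16K/\delta)\phi(t)$.

Alternatively, cut the range into $p=\lceil\log_2(1/\delta)\rceil$ equal intervals. One of them, $[a,b]$, has $\phi(a)\le2\phi(b)$. Lemma 3.1 gives
$$I(v_{a,b})\le4L(\phi(a)-\phi(b))\le4L\phi(b).$$
By (1), some $t\in[a,b]$ has $I(\{v>t\})\le32Lp\,\phi(t)$.

Lemma 3.2 now shows that $g$ and $g'$ differ by at least $\gamma=\lambda^{-C\lambda}$ in a coefficient of degree at most $C\lambda$.

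We finish by counting rounded coefficients, a device familiar from low-degree learning [10]. The *signature* of $g$ is its list of coefficients of degree at most $C\lambda$, rounded toward zero to multiples of $\gamma/2$. By the above, applied to $\pm v$, equal signatures imply $|\{|g-g'|>\frac14\}|\le2\delta$. Pick one $g'$ for each signature, and let $\mathcal A$ consist of the sets $\{g'>\frac12\}$.

By Parseval, a signature has at most $4/\gamma^2$ nonzero entries. If $S$ contains an $r$th digit, then $|\hat g(S)|\le L2^{-r-1}$, so nonzero entries involve only $r\le\log_2(L/\gamma)$. Hence
$$|\mathcal A|\le\Big[(1+d\log_2(L/\gamma))^{C\lambda}\cdot5/\gamma\Big]^{4/\gamma^2},$$
which gives the stated bound. ∎

### 3.2 Using the Aligned Nets

A single net says nothing about smoothness, because $h$ could be arbitrary from one cube to the next. Two consecutive nets are enough.

**Lemma 3.4.** *Assume A6. For each level $c$ and $m\ge2$, there is a $2m^2$-Lipschitz $g:X\to[0,1]$ that equals $1_{X_c}$ outside a set of volume $2\alpha m^{-\rho}$ and has $I(g)\le Cm^{1-\rho}\log m$.*

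*Proof.* The cut points of the two nets interlace:
$$0<\tfrac1{m+1}<\tfrac1m<\tfrac2{m+1}<\tfrac2m<\dots<\tfrac m{m+1}<1.$$
Let $\psi$ be the piecewise linear map sending them to $0,1,\dots,2m$. Its slope is $m(m+1)/r$ on $[\frac r{m+1},\frac rm]$, and $m(m+1)/(m-r)$ on $[\frac rm,\frac{r+1}{m+1}]$. Hence
$$\psi'(t)\le(m+1)\min(m,1/\bar t),\qquad\omega(t)\psi'(t)\le2(m+1)\log_2(4m).$$

Let $A$ be the union of the $m$-cubes contained in $X_c$. Let $B$ be the union of the $(m+1)$-cubes disjoint from $X_c$. A point outside $A\cup B$ lies in an impure cube of one of the two nets, so $|X\setminus(A\cup B)|\le2\alpha m^{-\rho}$.

A cube of $A$ and a cube of $B$ are disjoint, so their sides are disjoint in some coordinate. The map $\psi$ sends the facing endpoints of these two sides to integers of opposite parity. The images of the sides are therefore at distance at least $1$. It follows that
$$g(x)=\Big(1-\inf_{a\in A}\max_j|\psi(x^{(j)})-\psi(a^{(j)})|\Big)_+$$
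equals $1$ on $A$ and $0$ on $B$. (Take $g=0$ if $A$ is empty.)

This function is $2m^2$-Lipschitz. Almost everywhere, $\sum_j|\partial_jg|/\psi'(x^{(j)})\le1$, and the gradient vanishes on $A\cup B$. Lemma 3.1 gives $I(g)\le2\alpha m^{-\rho}\cdot2(m+1)\log_2(4m)$. ∎

For the effects, we need a one-sided approximation of much higher accuracy. Call $H$ a **$\delta$-core** of level $c$ if
$$|H\setminus X_c|\le\delta\qquad\text{and}\qquad|X_c\setminus H|\le\beta/(10\Delta).$$

**Lemma 3.5.** *For each integer $p\ge2$ there is a family $\mathcal B(p)$, depending only on $p$ and $d$, with $\log|\mathcal B(p)|\le\exp(p^{10+o(1)})\log(2d)$. Under A6, for large $p$, it contains an $8e^{-p}$-core of every level.*

*Proof.* In this proof $x$ is uniform, and $o(1)$ refers to $p\to\infty$. Put $\delta=e^{-p}$ and $M=\lceil p\log^2p\rceil$. Let $\mathcal Q$ be the set of primes in $(M,2M]$. By Chebyshev's estimate, $p/|\mathcal Q|=o(1)$.

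The fractions $r/q$, for $0<r<q$ and $q\in\mathcal Q$, are distinct. They cut $[0,1)$ into at most $2M^2$ segments, each of length at least $1/(4M^2)$. Form $\tilde x$ by independently moving each coordinate of $x$ to a uniformly chosen endpoint of its segment. Define
$$\mathsf Tu=\mathbb E[u(x)\mid\tilde x],\qquad\pi(\tilde x)=\mathbb P[x\notin X_c\mid\tilde x].$$

*(i) $\pi$ is tiny on most of $X_c$.* Given $\tilde x$, the coordinates of $x$ are independent, and $x^{(j)}$ is uniform on the one or two segments adjacent to $\tilde x^{(j)}$. It can affect which $q$-cube contains $x$ only if $\tilde x^{(j)}$ is a cut point of the $q$-net. Different primes therefore use disjoint sets of coordinates. So the $q$-cubes containing $x$, for $q\in\mathcal Q$, are conditionally independent.

Let $A_q$ be the union of the $q$-cubes inside $X_c$, and let $F=|\mathcal Q|^{-1}\sum_q1_{A_q}\le1_{X_c}$. Then
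$$\pi\le\prod_q(1-\mathsf T1_{A_q})\le\exp(-|\mathcal Q|\,\mathsf TF).$$
Thus $\pi>\delta$ forces $\mathsf TF\le p/|\mathcal Q|$, and
$$\mathbb P[x\in X_c,\ \pi>\delta]\le\mathbb E[1_{X_c}-F]+p/|\mathcal Q|\le\alpha M^{-\rho}+p/|\mathcal Q|=o(1).\tag{2}$$

*(ii) An approximation of $\pi$ yields a core.* Suppose $\|\pi-\pi'\|_2\le\delta^2$, so that $\mathbb P[|\pi-\pi'|>\delta]\le\delta^2$. Then
$$\mathbb P[x\notin X_c,\ \pi'\le2\delta]=\mathbb E[\pi1_{\pi'\le2\delta}]\le4\delta,\qquad\mathbb P[x\in X_c,\ \pi'>2\delta]=o(1),$$
the latter by (2). By Markov's inequality,
$$H=\{x:\ \mathbb P[\pi'(\tilde x)\le2\delta\mid x]\ge\tfrac12\}\tag{3}$$
is an $8\delta$-core.

*(iii) Few approximations are needed.* We make four approximations, each with $L^2$ error at most $\delta^2/4$. Note that $\mathsf T$ is a contraction.

First, take $g$ from Lemma 3.4 with $m=p^p$, and let $u$ be the average of $1-g$ over products of segments. Then $\mathsf Tu=\mathsf T(1-g)$, so $\|\pi-\mathsf Tu\|_2\le(2\alpha m^{-\rho})^{1/2}\le\delta^2/4$. Write $\mathsf L_ju=u-\mathbb E_ju$, where $\mathbb E_j$ averages over coordinate $j$. We have
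$$\sum_j\|\mathsf L_ju\|_1\le\sum_j\|\partial_jg\|_1\le2m^2.$$

Second, we truncate the degree. In one dimension, a centered function $\phi$ with value $\phi_r$ on the $r$th segment satisfies
$$\|\phi\|_2^2-\|\mathsf T\phi\|_2^2=\mathbb E\operatorname{var}(\phi\mid\tilde x)\ge\frac1{16M^2}\sum_r(\phi_{r+1}-\phi_r)^2\ge\frac{\|\phi\|_2^2}{32M^4}.$$
Let $u=\sum_{S\subseteq[d]}u_S$ be the Efron–Stein (ANOVA) decomposition. The functions $\mathsf Tu_S$ are orthogonal, and $\|\mathsf Tu_S\|_2\le e^{-|S|/(64M^4)}\|u_S\|_2$. So dropping all $S$ with $|S|>R=200pM^4$ changes $\mathsf Tu$ by at most $\delta^2/4$.

Third, we apply Friedgut's argument [4]. On a product space whose atoms have probability at least $1/(4M^2)$, a function of degree at most $R$ satisfies $\|\phi\|_4\le(6M)^{R/2}\|\phi\|_2$ [13, Section 10.3]. Dually, $\|\phi^{\le R}\|_2\le(6M)^{R/2}\|\phi\|_{4/3}$ for every $\phi$. Let $J=\{j:\|\mathsf L_ju\|_1\ge\theta\}$. Since $|\mathsf L_ju|\le1$,
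$$\sum_{|S|\le R,\ S\not\subseteq J}\|u_S\|_2^2\le(6M)^R\sum_{j\notin J}\|\mathsf L_ju\|_1^{3/2}\le(6M)^R\,2m^2\sqrt\theta.$$
Choose $\theta$ to make this $\delta^4/16$, and drop these terms. Then $|J|\le2m^2/\theta=\exp(O(R\log M))$.

Fourth, the remaining function lies in the unit ball of a space that is determined by $J$. Its dimension is at most $(1+2M^2|J|)^R=\exp(O(R^2\log M))$. Replace the function by a nearest point $u'$ of a $\delta^2/4$-net of that ball, and put $\pi'=\mathsf Tu'$.

Let $\mathcal B(p)$ consist of the sets (3), over all $J$ and $u'$. There are at most $(2d)^{2m^2/\theta}$ choices of $J$, and each net has at most $(12/\delta^2)^{\dim}$ points. Since $R=p^{5+o(1)}$, the size bound follows. ∎

We can now list what the dictionary contains. Put $r_N=((\log\log N)^2/\log N)^\rho$.

**Lemma 3.6.** *For large $N$ and every level $c$, the dictionary $\mathcal H$ contains:*

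*(a) a set $H$ with $|H\triangle X_c|\le Cr_N$;*

*(b) a $\delta$-core with $\delta=8\exp(-2(\log N)^{1/11})$;*

*(c) under A6′, a $\delta$-core with $\delta=4N^{-2/(C_1\alpha^{1/\rho}\log\log N)}$, where $C_1$ depends only on $\beta,\Delta,\rho$.*

*Proof.* (a) Apply Lemma 3.3 to the function of Lemma 3.4, with $1/\delta=\lceil m^\rho\rceil$ and $K$ rounded up. Then $\lambda\le Cm\log m$. For $m=\lfloor\log N/(C'(\log\log N)^2)\rfloor$ with $C'$ large, the family is small enough to be kept in Step 1.

(b) Apply Lemma 3.5 with $p=\lceil2(\log N)^{1/11}\rceil$.

(c) Let $L=\lceil(20\alpha\Delta/\beta)^{1/\rho}\rceil$ and $g(x)=\min\{1,\,L\operatorname{dist}(x,X\setminus X_c)\}$. This function is zero at every point outside $X_c$. By A6′, it equals $1$ on all of $X_c$ except a volume of at most $\beta/(20\Delta)$. By Lemma 3.1, $I(g)\le2L$.

Use $\mathcal A(L,2L,2^{-p})$, for which $\lambda\le34Lp$. It contains a $2^{1-p}$-core once $p$ is large. It is kept in Step 1 when $p=\lfloor\log N/(C'L\log\log N)\rfloor$, with $C'$ a large absolute constant. ∎

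### 3.3 Completing the Proof

Consider all cells that can arise in Step 2, all sets $H\cap H'$ with $H,H'\in\mathcal H$, and the intersections of these with each $X_c$. The logarithm of the number of these sets is $O(n\log N/\sqrt N)$. Let $\zeta=N^{-1/5}$. By sub-Gaussian concentration and a union bound, with probability at least $1-e^{-\sqrt N}$, every such set $A$ satisfies
$$|\mathbb P_n(A)-\mathbb P(A)|\le\zeta,\qquad|\mathbb P_n[\xi1_A]|\le\zeta.$$
We work on this event.

*Parts (1) and (3).* Let $f^*(x)=\mu_{h(x)}$ and $\tau=1/\log\log N$. For any candidate $f$ in Step 2,
$$\mathbb P_n(z-f)^2=\mathbb P_n[z^2-f^{*2}]+\mathbb P_n(f-f^*)^2-2\mathbb P_n[\xi f].$$
The last term is at most $2\zeta\log N=o(r_N)$ in absolute value. Lemma 3.6(a) gives a candidate with $\ell\le1/\beta$ cells and $\mathbb P_n(f-f^*)^2\le Cr_N$. So the minimizer $\hat f$ satisfies
$$\mathbb P_n(\hat f-f^*)^2+\hat\ell\tau\le Cr_N+\ell\tau.\tag{4}$$
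Since $r_N=o(\tau)$, we get $\hat\ell\le\ell$.

The right side of (4) tends to zero. Hence each $\mu_c$ is within $\kappa/4$ of one of the fitted constants, since otherwise the left side would be at least $(\beta-\zeta)\kappa^2/16$. It follows that $\hat\ell=\ell$, and that the constant on $\hat X_c$ is within $\kappa/4$ of $\mu_c$.

Now (4) gives $\mathbb P_n(\hat f-f^*)^2\le Cr_N$. Each misassigned subject has squared error at least $(3\kappa/4)^2$, which proves part (3).

*Part (2).* Let $H_c\in\mathcal H$ be a $\delta$-core from Lemma 3.6. By part (3), $\mathbb P_n(\hat X_c)\ge\beta-o(1)$ and $\mathbb P_n(\hat X_c\setminus H_c)\le\beta/10+o(1)$. So $H_c$ is eligible in Step 4, and
$$s(H_c,\mu_c)\le\zeta+2\mathbb P_n(H_c\setminus X_c)\le s_0:=2\Delta\delta+5\zeta.$$
The minimizer $(\hat H,\hat\mu_c)$ therefore has score at most $s_0$.

Test each of $H_c$ and $\hat H$ against the other, and subtract:
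$$|\hat\mu_c-\mu_c|\;\mathbb P_n(\hat H\cap H_c)\le2s_0.$$
Both sets are eligible, so $\mathbb P_n(\hat H\cap H_c)\ge\frac12\mathbb P_n(\hat X_c)\ge\beta/3$. Thus $|\hat\mu_c-\mu_c|\le C(\delta+N^{-1/5})$. Parts (b) and (c) of Lemma 3.6 give the two stated rates. ∎

## 4 Hard Instances: Proof of Theorem 1.2

In every instance the features are uniform, the untreated outcome is $0$, and $z$ is Bernoulli with mean $\mu_{h(x)}$. The counterfactuals are thus known exactly.

### 4.1 The Effects

We scatter a few sick subjects through the healthy region so that they look like a shift in the healthy effect. Let $x'\in[0,1)^k$ denote coordinates $2,\dots,k+1$ of $x$. For $E\subseteq[0,1)^k$, let $D_E$ be the trial with $(\mu_0,\mu_1)=(\frac14,\frac34)$ and
$$h(x)=1\iff x^{(1)}\ge\tfrac12\ \text{ or }\ x'\in E.$$

**Lemma 4.1.** *Let $0<w\le\frac12$, and let $E$ be a random set with two properties.*

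*(i) With probability at least $0.9$, $|E|\le\frac12$ and $D_E$ satisfies A6.*

*(ii) The law of $(x_i',1_E(x_i'))_{i\le n}$ is within total variation $0.1$ of the law in which the indicators are replaced by independent Bernoulli$(w)$ variables.*

*Then every algorithm has $|\hat\mu_0-\mu_0|\ge w/4$ with probability at least $0.4$ on some trial satisfying A1–A6. The same holds with A6′ in place of A6.*

*Proof.* With independent indicators, the data have the law of the trial with $h=1[x^{(1)}\ge\frac12]$ and $(\mu_0,\mu_1)=(\frac14+\frac w2,\frac34)$. That trial satisfies all the assumptions. Its data are within total variation $0.2$ of the mixture of the $D_E$, conditioned on the event in (i). The two values of $\mu_0$ differ by $w/2$, so the two error probabilities sum to at least $0.8$. ∎

**Proof of part (2b).** Let $\varepsilon_0=\alpha^{-1/\rho}\le\frac15$, $k=\lceil\log_2(5n^2)\rceil$ and $w=e^{-3k\varepsilon_0}/80$. Put each of the $2^k$ cubes of side $\frac12$ into $E$ independently with probability $w$. The chance that two subjects share a cube is at most $0.1$, which gives (ii).

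With probability at least $0.9$, we have $|E|\le10w$. A6′ needs checking only for $\varepsilon<\varepsilon_0$. The points within $\varepsilon$ of both a given cube and its complement have volume at most
$$(\tfrac12+\varepsilon)^k-(\tfrac12-\varepsilon)^k\le2^{-k}\,4k\varepsilon\,e^{2k\varepsilon_0}.$$
So the volume in A6′ is at most
$$2\varepsilon+40wk\varepsilon e^{2k\varepsilon_0}\le(2\varepsilon_0+\tfrac12)\,\varepsilon/\varepsilon_0\le(\varepsilon/\varepsilon_0)^\rho=\alpha\varepsilon^\rho.$$
This gives (i). Finally, $w\ge n^{-9\varepsilon_0}/C$. ∎

Under A6, a much larger set can be hidden. We confine it to a small union of cubes in each of the first $M$ nets separately, which costs $O(M\log k)$ in log-volume. We handle all finer nets together, using random caps as in Euclidean locality-sensitive hashing [12]. Rounding errors then cancel to first order, and the cost is only $O(k/M^2)$. Balancing the two costs gives the exponent $1/3$.

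**Proof of part (2a).** Let $k=\lceil150\log n\rceil$, $M=\lceil k^{1/3}\rceil$ and $\eta=k^{-5}$. In this proof, points lie in the torus $[0,1)^k$, and $Q_mx$ is the center of the $m$-cube containing $x$. Define
$$S(u)=\sum_{j=1}^k\cos(2\pi u^{(j)}),\qquad P(t)=|\{S\ge t\}|.$$
We have $P(k/2)\ge3^{-k}$. The range $[k/4,k/2]$ contains $\lfloor k/(28M)\rfloor$ consecutive intervals of length $7M$. By pigeonhole, there is $t$ with
$$t-7M\ge k/4,\qquad P(t-7M)\le e^{40M}P(t).\tag{5}$$

*Construction.* Let $\Pi$ be a Poisson process on the torus with intensity $\eta/P(t-7M)$. Put
$$U_r=\{x:\ S(x-a)\ge t-r\text{ for some }a\in\Pi\}.$$
Each point lies in $U_{7M}$ with probability at most $\eta$. Define unions of $m$-cubes as follows.

- For $2\le m\le M$, put each $m$-cube into $R_m$ independently with probability $\eta$.
- For $M<m\le k$, put an $m$-cube into $R_m$ if its center lies in $U_{6M}$.

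Let $E_0=\bigcap_{m=2}^kR_m$. We claim that for every $x$,
$$\mathbb P[x\in E_0]\ge w:=\tfrac14\eta^Me^{-40M}.\tag{6}$$

To prove this, fix $m>M$ and let $v=Q_mx-x$, so that $|v^{(j)}|\le1/(2M)$. Let $u$ be uniform on $\{S\ge t\}$. The addition formula and $k\le M^3$ give
$$S(u+v)\ge S(u)-5M-\sum_j\sin(2\pi u^{(j)})\sin(2\pi v^{(j)}).$$
The law of $u$ is invariant under changing the sign of any coordinate. So, conditionally on the cosines, the last sum has independent random signs. Its squared coefficients total at most $\pi^2k/M^2\le10M$. By Hoeffding's inequality, it exceeds $M$ with probability at most $e^{-M/20}$.

Take a union bound over $M<m\le k$, and put $a=x-u$. For large $n$, a set of $a$ of volume at least $P(t)/2$ satisfies $S(Q_mx-a)\ge t-6M$ for all these $m$. By (5), $\Pi$ hits that set with probability at least $\eta e^{-40M}/4$. The coarse nets contribute an independent factor $\eta^{M-1}$. This proves (6).

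The nets $2,\dots,k$ have a common refinement into boxes with sides at least $k^{-2}$. The event $x\in E_0$ depends only on the box containing $x$. Form $E$ by keeping each box of $E_0$ independently with probability $w/\mathbb P[x\in E_0]$. Then $\mathbb P[x\in E]=w$ for every $x$.

*Property (i).* By Markov's inequality, with probability at least $0.9$,
$$|U_{7M}|+\sum_{m=2}^k|R_m|\le10k^{-4}.$$
Assume this event. We show that the $m$-cubes meeting both $E$ and its complement have volume at most $1/m$. The case $m=1$ is trivial.

For $2\le m\le k$, every $m$-cube meeting $E$ lies in $R_m$. For $m>k$, every such cube lies in $U_{7M}$. Indeed, its points are within $3/(2k)$ of the center of a cube of $R_k$, and such a move changes $S$ by at most $3\pi\le M$. So the volume is at most $10k^{-4}$, which suffices for $m\le2k^3$.

Now let $m>2k^3$, and let $B$ be a box of $E$. The $m$-cubes that meet $B$ without lying inside it have volume at most
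$$|B|\big[(1+2k^2/m)^k-(1-2k^2/m)^k\big]\le4ek^3|B|/m.$$
Summing over boxes gives at most $40e/(km)\le1/m$.

The hyperplane $x^{(1)}=\frac12$ adds at most another $1/m$. So $D_E$ satisfies A6, even with $\alpha=2$ and $\rho=1$.

*Property (ii).* Given the features, $1_E(x_i')$ depends on $\Pi$ only through its points in
$$V_i=\bigcup_{M<m\le k}\{a:\ S(Q_mx_i'-a)\ge t-6M\}.$$
The expected number of such points is at most $k\eta\le1$.

For fixed $a$, the event $a\in V_j$ implies $S(x_j'-a)\ge k/4-\pi k/M\ge k/5$. By Hoeffding's inequality, it has probability at most $e^{-k/50}\le n^{-3}$. So, for $i\ne j$, the expected number of points of $\Pi$ in $V_i\cap V_j$ is at most $n^{-3}$.

For each subject $i$, replace $\Pi$ on $V_i\cap\bigcup_{j\ne i}V_j$ by a private independent copy. This changes some indicator with probability at most $2/n$. Also, with probability at least $1-n^2M2^{-k}$, no two subjects share an $m$-cube with $2\le m\le M$, and then no two share a box. Given such features, the modified indicators are independent Bernoulli$(w)$ variables. This proves (ii).

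Since $\log(1/w)=O(M\log k)$, Lemma 4.1 completes the proof. ∎

### 4.2 The Number of Levels and the Subpopulations

Write $b_j(x)=1[x^{(j)}\ge\frac12]$.

**Proof of part (1).** Compare a single level of effect $\frac12$ with the two-level trial $h=b_j$, with effects $(\frac14,\frac34)$ and $j$ uniform in $[d]$. The likelihood ratios are
$$\Lambda_j=\prod_i\big(1+\tfrac12(2z_i-1)(2b_j(x_i)-1)\big).$$
Under the one-level trial they are uncorrelated, with $\mathbb E\Lambda_j^2=(5/4)^n$. The $\chi^2$ divergence of the mixture is thus at most $(5/4)^n/d\le d^{-3/4}$. The total variation distance is below $0.2$, which proves the claim. ∎

**Proof of part (3).** We place a standard addressing function in a thin slab. Let $k=\lceil\log_2(N+2)\rceil$ and $\eta=\frac14(k+1)^{-\rho}$. Call $a(x)=(b_2(x),\dots,b_{k+1}(x))$ the address of $x$. For each address $a$, choose $j(a)$ independently and uniformly from the last $d'=d-k-1\ge d/2$ coordinates. Use effects $(\frac14,\frac34)$, and set
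$$h(x)=\begin{cases}b_{j(a(x))}(x),&x^{(1)}<\eta,\\ b_1(x),&x^{(1)}\ge\eta.\end{cases}$$
Both levels have volume at least $\frac14$. For $\varepsilon\le1$, the volume in A6′ is at most $4\varepsilon+\eta\min\{1,2(k+1)\varepsilon\}\le5\varepsilon^\rho$.

Generate each outcome by reporting the true level with probability $\frac12$, and a fair coin otherwise. With probability $\eta/2$, subject 1 lies in the slab and reports a coin. Condition on this event. Let $a$ be its address, and let $\nu$ be the number of other subjects in the slab with address $a$. Condition further on all randomness except $j(a)$ and the last $d'$ coordinates of subject 1.

The data depend on $j(a)$ through only $\nu$ bits. These split its $d'$ possible values into at most $2^\nu$ classes $G$. Within a class, the guess for subject 1, coded as $\pm1$, is a fixed function $\phi_G$ of that subject's features. The functions $2b_j-1$ are orthonormal. So the correlation of the guess with the truth is
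$$\frac1{d'}\sum_G\sum_{j\in G}\langle\phi_G,2b_j-1\rangle\le\frac1{d'}\sum_G\sqrt{|G|}\le\sqrt{2^\nu/d'}.$$
Now $\mathbb E2^\nu\le\exp(n\eta2^{-k})\le(2d)^{1/4}$, so the average correlation is at most $\frac12$. The guess is therefore wrong with conditional probability at least $\frac14$.

The same argument applies to every subject, so the expected misassigned fraction is at least $\eta/8$. Some choice of $j(\cdot)$ attains this average. ∎

## 5 Conclusion

The assumptions of [1] support consistent inference with subexponentially many features, whereas PCM handles only logarithmically many. In high dimension the three tasks separate:

- Counting the levels takes $\Theta(\log d)$ subjects.
- The subpopulations converge only logarithmically.
- The effects converge much faster, at a rate that depends on whether the boundary is measured with aligned or centered hypercubes.

Some gaps remain. Under A6, the stretched exponent lies between $1/11$ and $1/3$. When $d$ is polylogarithmic in $n$, using $|J|\le d$ in Lemma 3.5 raises $1/11$ to any number below $1/5$. Under A6′, the $\log\log N$ in the rate for the effects comes only from the logarithm in [9]. The Fourier entropy–influence conjecture would remove it and match Theorem 1.2(2b) up to a constant in the exponent. Finally, our lower bounds use binary outcomes, and we make no claim that they hold for a known Gaussian noise law.
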